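\documentclass[journal, a4paper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The Key Size of Optimal Demand Private Coded Caching\\ for Users with Small Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A demand private coded caching scheme fills each cache according to a secret key. With $K\ge2$ users, $N\ge2$ files and privacy required for every realization of the library, the rate at cache size $M$ is at least $N(1-M)$. Namboodiri and Rajan attained this rate for $M\le\frac1{K(N-1)+1}$ with $\log N$ key bits per user. We ask how many key bits this rate needs as the cache grows. Our bounds hold for all zero-error schemes, linear or not, in the limit of long files. We show that $\log N$ bits suffice if and only if $M\le\frac1{K(N-1)+1}$. The rate remains attainable up to $M=\frac1{K+1}$. At that point, and on a short interval below it, the minimum is exactly $N-1$ bits per user. In contrast, for fixed $K$ and any fixed $0<M<\frac1{K+1}$, the minimum lies between $\log N$ and $O(\log N\log\log N)$ bits. Thus, backing off from the corner point by any fixed amount shortens the key almost exponentially.
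\end{abstract}

\section{Introduction}

Caches that are filled while a network is idle can relieve it when it is busy. Maddah-Ali and Niesen \cite{MN} showed that the relief is much larger when the server sends coded multicast messages. For very small caches, Chen, Fan and Letaief \cite{CFL} met the cut-set bound by storing sums of subfiles. In both schemes, a user learns what the others have requested.

Schemes that hide the requests were given in \cite{WC}, \cite{Kam}, \cite{AST} and \cite{GRK}. Yan and Tuninetti \cite{YT} required privacy for every realization of the library, and their converse includes the bound $R\ge N(1-M)$. Namboodiri and Rajan \cite{NR} met this bound for $M\le\frac1{K(N-1)+1}$. Under a weaker privacy condition, Lu \textit{et al.} \cite{LLKL} achieved the same rate up to $M=\frac1{K+1}$, and Xu \textit{et al.} \cite{XCCX} found where the cut-set bound becomes tight for large caches. These schemes rely on randomness that the server fixes during placement and hides from the other users. It is normally left out of the accounting, because it does not grow with the file size. The least amount of randomness needed for privacy is mentioned as an open question in \cite[Remark 3]{YT}.

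In the scheme of \cite{NR}, a user holds one of only $N$ possible cache contents. In this paper we ask whether that is the reason the scheme stops at $\frac1{K(N-1)+1}$, and how many possible contents are needed to go further along the line $R=N(1-M)$. We show that it is the reason. We also show that exactly $2^{N-1}$ contents are needed where the line ends, whereas $N^{O(\log\log N)}$ suffice at any fixed earlier point when $K$ is fixed.

\section{Preliminaries}

Let $N,K\ge2$ and $[N]=\{1,\dots,N\}$. We write $\log$ for the logarithm to base 2. A server holds a library $\mathbf W=(W_1,\dots,W_N)$ of independent files, each uniform on $\{0,1\}^F$, and serves $K$ users over an error-free broadcast link. The demand vector $\mathbf d=(d_1,\dots,d_K)$ is uniform on $[N]^K$. The server also has a finite random variable $P$, and $P,\mathbf W,\mathbf d$ are independent. We write $\mathbf d_{\tilde k}$ for all demands except $d_k$, and $\mathbf W_{\tilde n}$ for all files except $W_n$.

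In the placement phase, the server derives \emph{keys} $S_1,\dots,S_K$ from $P$ and stores
$$Z_k=\phi_k(S_k,\mathbf W)$$
at user $k$. Whatever the user needs to know about its key is part of $Z_k$. In the delivery phase, the server broadcasts a function $X$ of $(P,\mathbf d,\mathbf W)$. As in \cite{NR}, a scheme is \emph{demand private} if, for all $k\in[K]$,
\begin{align}
H(W_{d_k}\mid Z_k,d_k,X)&=0,\label{dec}\\
I(\mathbf d_{\tilde k}\,;\,d_k,Z_k,X\mid\mathbf W)&=0.\label{priv}
\end{align}
The keys may be correlated and non-uniform, the maps may be nonlinear, and the delivery may use randomness beyond the keys. A sequence of schemes \emph{achieves} $(M,R)$ if $F\to\infty$, each $Z_k$ has at most $MF+o(F)$ bits, and $X$ has at most $RF+o(F)$ bits.

\begin{defn}[\textbf{Key Size}]
For $0<M\le1$, let $L^*(M)$ be the least $L$ such that $(M,N(1-M))$ is achieved by a sequence of demand private schemes in which every key takes at most $L$ values. If there is no such $L$, put $L^*(M)=\infty$. The minimum key length is $\log L^*(M)$ bits per user.
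\end{defn}

Memory sharing with the pair $(0,N)$ needs no further key. Hence $L^*$ is nondecreasing. We measure the distance of $M$ from $\frac1{K+1}$ by
\begin{equation}
\delta=\frac1M-(K+1).\label{delta}
\end{equation}

We now recall the two earlier results that are closest to ours. Our proofs do not depend on them.

\begin{thm}(Theorem 4 in \cite{NR})\label{thmNR}
For $M\le\frac1{K(N-1)+1}$, the optimal rate under \eqref{dec} and \eqref{priv} is $N(1-M)$.
\end{thm}

\begin{thm}(Theorem 2 and Remark 4 in \cite{LLKL})\label{thmLu}
The pair $\left(\frac1{K+1},\frac{KN}{K+1}\right)$ is achievable when \eqref{priv} is replaced by the weaker condition $I(\mathbf d_{\tilde k};d_k,Z_k,X)=0$.
\end{thm}

Theorem \ref{thmNR} is proved by the virtual user reduction of \cite{Kam}. One starts from a non-private scheme for $KN$ users and gives each real user one of $N$ caches at random. Every scheme obtained in this way has $N$-valued keys. The placement behind Theorem \ref{thmLu} instead permutes the coded subfiles of each file independently, so its key length grows at least linearly with $N$.

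Our contributions are the following.
\begin{itemize}
\item We have $L^*(M)\ge N$, with equality if and only if $M\le\frac1{K(N-1)+1}$. Also, $L^*(M)$ is finite if and only if $M\le\frac1{K+1}$ (Theorem \ref{thmA}).
\item For $0\le\delta<\frac1{2N-3}$, we have $L^*(M)=2^{N-1}$, and the least joint entropy of the keys is $K(N-1)$ bits (Theorem \ref{thmB}).
\item For fixed $K$ and fixed $\delta>0$, the minimum key length is at least $\lceil1/\delta\rceil\log N-O(1)$ and at most $O(\log N\log\log N)$ (Theorem \ref{thmC}). We do not close this gap.
\item There is an absolute constant $c$ such that the minimum key length is $(1+o(1))\log N$ as $N\to\infty$, whenever $0<KM\le2^{-c\sqrt{\log N}}$ (Theorem \ref{thmD}).
\end{itemize}

Section \ref{results} contains the proofs and a comparison with earlier work. Section \ref{examples} works out two examples.

\section{Main Results}\label{results}

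All our upper bounds come from one construction, which generalizes the MDS coded scheme of \cite{NR}.

\begin{lem}\label{scheme}
Let $G$ and $\Lambda$ be finite abelian groups with $|\Lambda|=p$, and let $v_1,\dots,v_N\in G$. Suppose that for each $n\in[N]$ there are a homomorphism $\chi_n:G\to\Lambda$ and a set $A_n\subseteq\Lambda$ of size $a\ge1$ such that
\begin{equation}
\big(\chi_n(v_n)+A_n\big)\cap\big(\chi_n(v_m)+A_n\big)=\emptyset\qquad\text{for all }m\ne n.\label{disj}
\end{equation}
Then $L^*(M)\le|G|$ for all $0<M\le\frac{a}{K(p-a)+a}$.
\end{lem}

\begin{proof}
Put $T=K(p-a)+a$. By monotonicity it suffices to treat $M=a/T$. For $g\in G$, let $I_n(g)=\chi_n(g)+A_n$, with its $a$ elements listed in a fixed order.

\subsection{Placement Phase}
Split each file $W_n$ into $T$ equal subfiles. Encode them with a $(Kp,T)$ MDS code over a large enough field of characteristic two, and call the coded subfiles $\mathcal C_{n,k,j}$, where $k\in[K]$ and $j\in\Lambda$. The keys are independent and uniform on $G$. User $k$ stores $S_k$ and the vector of $a$ coded subfiles
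$$\bigoplus_{n=1}^N\big(\mathcal C_{n,k,j}\big)_{j\in I_n(S_k)}.$$

\subsection{Delivery Phase}
Let $Q_k=S_k-v_{d_k}$. The server sends $\mathbf Q=(Q_1,\dots,Q_K)$. For all $n$ and $k$, it also sends every $\mathcal C_{n,k,j}$ with $j\notin I_n(Q_k+v_n)$.

\subsection{Decodability}
User $k$ receives $K(p-a)$ coded subfiles of $W_{d_k}$ directly. For $n\ne d_k$, condition \eqref{disj} shows that $I_n(S_k)=I_n(Q_k+v_{d_k})$ is disjoint from $I_n(Q_k+v_n)$. So the $n$th term of the cached sum has been sent, and the user removes it. What remains is $\mathcal C_{d_k,k,j}$ for $j\in I_{d_k}(Q_k+v_{d_k})$. These $a$ coded subfiles were not sent. The user now has $T$ distinct coded subfiles of $W_{d_k}$ and decodes it.

\subsection{Privacy}
The vector $\mathbf Q$ is uniform on $G^K$ and independent of $(\mathbf W,\mathbf d)$. Since $S_k=Q_k+v_{d_k}$, the triple $(d_k,Z_k,X)$ is a function of $(\mathbf W,\mathbf Q,d_k)$. This gives \eqref{priv}. The same argument applies to any set of colluding users.

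\subsection{Rate Calculation}
The sizes of $S_k$ and $\mathbf Q$ do not depend on $F$. Hence $M=a/T$ and $R=NK(p-a)/T=N(1-M)$.
\end{proof}

\subsection{Structure of Schemes with Rate $N(1-M)$}

Fix $0<M\le1$ and any sequence of demand private schemes that achieves $(M,N(1-M))$. We place no limit on the keys for now. In the converse proofs, $o(1)$ refers to $F\to\infty$ with $N,K,M$ fixed.

By \eqref{dec}, there are decoders $\mu_k$ with $W_{d_k}=\mu_k(Z_k,d_k,X)$. Fix a library $w$. A \emph{placement} is a value of $\mathbf Z=(Z_1,\dots,Z_K)$ that has positive probability given $\mathbf W=w$. A \emph{signal} is such a value of $X$. A \emph{cache} is an entry $z$ of a placement, together with the index $k$ of its user. This cache \emph{serves} file $n$ with the signal $x$ if $\mu_k(z,n,x)=w_n$.

Define a bipartite multigraph $\Gamma_w$ on the placements and the signals. Join $\mathbf z$ to $x$ by an edge with \emph{label} $\mathbf d$ if $(\mathbf Z,X)=(\mathbf z,x)$ has positive probability given $w$ and $\mathbf d$. On such an edge, the $k$th cache of $\mathbf z$ serves $d_k$ with $x$.

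The law of $\mathbf Z$ given $(w,\mathbf d)$ does not depend on $\mathbf d$. By \eqref{priv}, the law of $X$ given $(w,\mathbf d)$ depends on $\mathbf d$ only through $d_1$, and also only through $d_2$. So it does not depend on $\mathbf d$ either. Consequently,
\begin{equation}
\text{every vertex of $\Gamma_w$ lies on an edge of every label.}\label{alllabels}
\end{equation}
In particular, for every signal and every file, each user has a cache that serves that file with that signal.

Our entropy arguments are carried out on large sets of libraries. Suppose that, along a subsequence of the schemes, $\mathcal E$ is a set of at least $\gamma2^{NF}$ libraries, where $\gamma>0$ is fixed. Let $\hat{\mathbf W}$ be uniform on $\mathcal E$. A \emph{selected} signal, cache or placement is a deterministic function of $w\in\mathcal E$ whose value is an object of that kind for $w$. We regard it as a random variable by evaluating it at $\hat{\mathbf W}$. A relation between selected objects is meant to hold for every $w\in\mathcal E$. Fix a file $n$ and write
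$$h(\,\cdot\mid\cdot\,)=\tfrac1F\,H(\,\cdot\mid\cdot\,,\hat{\mathbf W}_{\tilde n}).$$

\begin{lem}\label{basic}
Let $U$ be a selected signal and $Y$ a selected cache.
\begin{itemize}
\item[(a)] $h(U)\le1-M+o(1)$.
\item[(b)] If $Y$ serves $n$ with $U$, then $h(Y\mid U)\ge M-o(1)$.
\item[(c)] If $Y$ serves a file other than $n$ with $U$, then $h(Y\mid U)=o(1)$. That file may depend on $w$.
\end{itemize}
\end{lem}

\begin{proof}
For each $m\in[N]$, select a cache $Y_m$ that serves $m$ with $U$, and put $Y'=(Y_m)_{m\ne n}$. In case (b), take $Y_n=Y$. In case (c), arrange that $Y$ is an entry of $Y'$ for every $w$. The pair $(U,Y')$ determines $\hat{\mathbf W}_{\tilde n}$, so
$$h(\hat W_n\mid U,Y')=\tfrac1FH(\hat{\mathbf W}\mid U,Y')\ge N-N(1-M)-(N-1)M-o(1)=M-o(1).$$
Since $(U,Y_n)$ determines $\hat W_n$, we obtain
\begin{equation}
M-o(1)\le h(\hat W_n\mid U,Y')\le h(\hat W_n\mid U)\le h(Y_n\mid U)\le M+o(1).\label{sandwich}
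\end{equation}
This proves (b). All selected objects are functions of $\hat{\mathbf W}$. Therefore, by \eqref{sandwich},
\begin{align*}
h(U)&=h(\hat W_n)-h(\hat W_n\mid U)\le1-M+o(1),\\
h(Y'\mid U)&=h(\hat W_n\mid U)-h(\hat W_n\mid U,Y')=o(1).
\end{align*}
The first line is (a). The second gives (c), because in that case $H(Y\mid Y')\le\log N$.
\end{proof}

\begin{lem}\label{tri}
\begin{itemize}
\item[(a)] Let $t$ be fixed. Let $Y_1,\dots,Y_t$ be selected caches and $U_1,\dots,U_t$ selected signals. Suppose that, with each $U_j$, the cache $Y_j$ serves $n$ and every $Y_i$ with $i<j$ serves a file other than $n$. Then $h(Y_1,\dots,Y_t)\ge tM-o(1)$, and hence $tM\le1$.
\item[(b)] Let a selected placement $\mathbf Y$ and a selected signal $U$ be joined by an edge whose label does not contain $n$. Then
$$h(\mathbf Y\mid U)=o(1)\qquad\text{and}\qquad h(U\mid\mathbf Y)\le\delta M+o(1).$$
In particular, $\delta\ge0$.
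\end{itemize}
\end{lem}

\begin{proof}
(a) By Lemma \ref{basic},
$$h(Y_j\mid Y_1,\dots,Y_{j-1})\ge h(Y_j\mid U_j,Y_1,\dots,Y_{j-1})\ge h(Y_j\mid U_j)-\sum_{i<j}h(Y_i\mid U_j)\ge M-o(1).$$
Sum over $j$, and note that $h(Y_1,\dots,Y_t)\le h(\hat W_n)\le1$.

(b) The first claim is Lemma \ref{basic}(c), applied to each of the $K$ caches. For each $k$, use \eqref{alllabels} to select a signal $U_k$ joined to $\mathbf Y$ by a label in which only user $k$ demands $n$. Part (a) gives $h(\mathbf Y)\ge KM-o(1)$. Hence
$$h(U\mid\mathbf Y)=h(U)+h(\mathbf Y\mid U)-h(\mathbf Y)\le1-(K+1)M+o(1)=\delta M+o(1).$$
A pair $(\mathbf Y,U)$ as in the statement exists by \eqref{alllabels}, so $\delta\ge0$.
\end{proof}

Thus a signal says almost the same about $W_n$ after two steps in which nobody demands $n$. The next lemma turns this into a restriction on the cycles of $\Gamma_w$.

\begin{defn}[\textbf{Forbidden Walk}]
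Consider a closed walk in $\Gamma_w$ that starts at a placement and has labels $\mathbf d^1,\dots,\mathbf d^{2\ell}$. Vertices and edges may repeat. The walk is \emph{forbidden} if $1\le\ell\le2N$, $(\ell-1)\delta<1$, and there are a file $n$ and a user $k$ such that
$$d^1_k=n,\qquad d^{2\ell}_k\ne n,\qquad n\text{ does not occur in }\mathbf d^2,\dots,\mathbf d^{2\ell-1}.$$
\end{defn}

\begin{lem}\label{walk}
The fraction of libraries $w$ for which $\Gamma_w$ has a forbidden walk tends to zero.
\end{lem}

\begin{proof}
Suppose not. The number of choices of $\ell,n,k$ and the labels is bounded independently of $F$. So, along a subsequence, one choice occurs for all $w$ in a set $\mathcal E$ of at least $\gamma2^{NF}$ libraries, for some $\gamma>0$. Select such a walk
$$\mathbf Y^1,U^1,\mathbf Y^2,U^2,\dots,\mathbf Y^\ell,U^\ell,\mathbf Y^1,$$
and let $Y$ be the $k$th cache of $\mathbf Y^1$. It serves $n$ with $U^1$, and another file with $U^\ell$. By Lemmas \ref{basic} and \ref{tri}(b),
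\begin{align*}
M-o(1)\le h(Y\mid U^1)&\le\sum_{i=2}^\ell\Big(h(\mathbf Y^i\mid U^{i-1})+h(U^i\mid\mathbf Y^i)\Big)+h(Y\mid U^\ell)\\
&\le(\ell-1)\delta M+o(1).
\end{align*}
This contradicts $(\ell-1)\delta<1$.
\end{proof}

\subsection{The Key Size}

\begin{thm}\label{thmA}
For $0<M\le1$ we have $L^*(M)\ge N$, with equality if and only if $M\le\frac1{K(N-1)+1}$. Furthermore, $L^*(M)\le2^{N-1}$ for $M\le\frac1{K+1}$, and $L^*(M)=\infty$ for $M>\frac1{K+1}$.
\end{thm}

\begin{proof}
Apply Lemma \ref{scheme} with $G=\Lambda=\mathbb Z_N$, $v_n=n$, $\chi_n$ the identity and $A_n=\{0\}$. This is the scheme of \cite{NR}. It gives $L^*(M)\le N$ for $M\le\frac1{K(N-1)+1}$.

Next take $G=\mathbb Z_2^{N-1}$, $\Lambda=\mathbb Z_2$ and $A_n=\{0\}$. For $n<N$, let $v_n$ be the $n$th unit vector and $\chi_n(g)=g_n$. Let $v_N=0$ and $\chi_N(g)=\sum_ig_i$. Then $\chi_n(v_n)\ne\chi_n(v_m)$ for $m\ne n$, so $L^*(M)\le2^{N-1}$ for $M\le\frac1{K+1}$. For larger $M$ we have $\delta<0$, which Lemma \ref{tri}(b) excludes.

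For the remaining claims, consider any sequence that achieves $(M,N(1-M))$. Suppose that, for a library $w$, some cache serves two different files with the same signal. Then $w$ is determined by the two file indices, that signal, that cache and $N-2$ further caches. So there are at most $2^{(N-M)F+o(F)}$ such libraries. Let $\mathcal E$ consist of all the others. For $w\in\mathcal E$, every user has at least $N$ distinct caches. Hence $L^*(M)\ge N$.

Now suppose that all keys take values in $[N]$, and let $w\in\mathcal E$. The caches of user $k$ are then exactly $Y_{k,s}=\phi_k(s,w)$, $s\in[N]$. With any given signal, each of them serves exactly one file, and each file is served by exactly one of them.

We claim that $(Y_{1,s_1},\dots,Y_{K,s_K})$ is a placement for every $\mathbf s\in[N]^K$. Take any signal $x$, and let $d_k$ be the file that $Y_{k,s_k}$ serves with $x$. By \eqref{alllabels}, some placement is joined to $x$ by the label $\mathbf d$. Its $k$th cache serves $d_k$ with $x$, so that cache is $Y_{k,s_k}$. This proves the claim.

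Select a signal $U(\mathbf s)$ joined to this placement by the label $(1,\dots,1)$. With $U(\mathbf s)$, the cache $Y_{k,s}$ serves file 1 if $s=s_k$, and another file otherwise. List the $K(N-1)$ caches $Y_{k,s}$ with $s<N$ in any order. Pair $Y_{k,s}$ with $U(\mathbf s)$, where $s_k=s$ and all other entries of $\mathbf s$ equal $N$. End the list with $Y_{1,N}$, paired with $U(N,\dots,N)$. This list satisfies the hypothesis of Lemma \ref{tri}(a) for $n=1$. Therefore $(K(N-1)+1)M\le1$.
\end{proof}

\begin{rem}
By Theorem \ref{thmA}, the reduction from $KN$ virtual users cannot extend the interval of Theorem \ref{thmNR}, whichever non-private scheme it starts from. Hence the same interval in \cite[Lemma 1]{NR}, for $KN$ users under the uniform demand profile, cannot be extended either.
\end{rem}

\begin{thm}\label{thmB}
If $0\le\delta<\frac1{2N-3}$, and in particular if $M=\frac1{K+1}$, then
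$$L^*(M)=2^{N-1}.$$
Moreover, for such $M$, every sequence of demand private schemes that achieves $(M,N(1-M))$ has $H(S_1,\dots,S_K)\ge K(N-1)$ for all large $F$. This bound is attained.
\end{thm}

\begin{proof}
The second scheme in the proof of Theorem \ref{thmA} has independent uniform keys of $N-1$ bits. Also, $L$-valued keys have joint entropy at most $K\log L$. So it suffices to prove the entropy bound. For large $F$, Lemma \ref{walk} provides a library $w$ such that $\Gamma_w$ has no forbidden walk. Fix it.

A \emph{random step} with label $\mathbf d$ moves from a vertex of $\Gamma_w$ to a neighbor. The neighbor is drawn from the joint law of $(\mathbf Z,X)$ given $(w,\mathbf d)$, conditioned on the current vertex. The two marginals of this law do not depend on $\mathbf d$. So a random step carries the law of $\mathbf Z$ given $w$ to the law of $X$ given $w$, and conversely.

For $n<N$ and $B\subseteq[K]$, let $\mathbf d(n,B)$ be the label in which the users in $B$ demand $n$ and all others demand $N$. We grow a random tree of placements of depth $N-1$. The root has the law of $\mathbf Z$ given $w$. A node at depth $n-1$ has one child for each $B\subseteq[K]$. That child is reached by a random step with label $\mathbf d(n,B)$, followed by one with label $(N,\dots,N)$. The leaves are indexed by the $2^{K(N-1)}$ sequences $(B_1,\dots,B_{N-1})$, and each leaf has the law of $\mathbf Z$ given $w$.

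We claim that the leaves are always distinct placements. Suppose that two of them coincide, and that their index sequences first differ at position $n$, where they equal $B$ and $B'$. By symmetry, assume that some user $k$ lies in $B\setminus B'$. Start at the common ancestor at depth $n-1$, descend to the first leaf, and return from the second. This closed walk has length $2\ell$, where $\ell=2(N-n)\le2N-2$. Its first label is $\mathbf d(n,B)$, its last label is $\mathbf d(n,B')$, and its other labels contain only files larger than $n$. Since $(\ell-1)\delta\le(2N-3)\delta<1$, the walk is forbidden. This contradiction proves the claim.

For any placement $\mathbf z$, the events that the various leaves equal $\mathbf z$ are therefore disjoint. Hence
$$2^{K(N-1)}\Pr(\mathbf Z=\mathbf z\mid\mathbf W=w)\le1.$$
The keys are independent of $\mathbf W$, and they determine $\mathbf Z$ given $\mathbf W=w$. Thus
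$$H(S_1,\dots,S_K)\ge H(\mathbf Z\mid\mathbf W=w)\ge K(N-1).\qedhere$$
\end{proof}

The next theorem shows that, for fixed $K$ and large $N$, this linear key length is needed only near the corner point.

\begin{thm}\label{thmC}
Let $0<M<\frac1{K+1}$, and put $t=\lceil1/\delta\rceil$ and $r=\lceil4(1+2K/\delta)^2\ln N\rceil$. Then
$$\left(\frac N{Kt}\right)^t\le L^*(M)\le r^r.$$
In particular, for fixed $K$ and $M$, as $N\to\infty$,
$$\lceil1/\delta\rceil\log N-O(1)\le\log L^*(M)\le O(\log N\log\log N).$$
\end{thm}

\begin{proof}
For the upper bound, let $\eta=\delta/(2K+\delta)$, so that $r\ge4\eta^{-2}\ln N$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{0,1\}^r$, and let $D_{nm}$ be the Hamming distance between $v_n$ and $v_m$. By Hoeffding's inequality, for $m\ne n$,
$$\Pr\big(|D_{nm}-r/2|>\eta r/2\big)\le2e^{-\eta^2r/2}\le2/N^2.$$
There are fewer than $N^2/2$ pairs. So we can fix the vectors in such a way that $a\le D_{nm}\le r-a$ for all $m\ne n$, where $a=\lceil(1-\eta)r/2\rceil$.

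Take $G=\mathbb Z_r^r$, $\Lambda=\mathbb Z_r$, $A_n=\{0,\dots,a-1\}$ and
$$\chi_n(g)=\sum_{i=1}^r(1-2v_{n,i})\,g_i.$$
Then $\chi_n(v_m)-\chi_n(v_n)=D_{nm}$. For $m\ne n$, the set $D_{nm}+A_n$ lies in $\{a,\dots,r-1\}$, so \eqref{disj} holds. Moreover,
$$\frac{K(r-a)+a}{a}\le K\,\frac{1+\eta}{1-\eta}+1=K+\delta+1=\frac1M.$$
Lemma \ref{scheme} gives $L^*(M)\le r^r$.

The lower bound is trivial if $Kt>N$, so let $Kt\le N$. Take a sequence with $L$-valued keys that achieves $(M,N(1-M))$. For large $F$, fix a library $w$ such that $\Gamma_w$ has no forbidden walk. Fix a vertex of $\Gamma_w$, namely a placement if $t$ is even and a signal if $t$ is odd.

For each set $J$ of $Kt$ files, arrange the elements of $J$ into $t$ demand vectors, using each element once. By \eqref{alllabels}, there is a walk from the fixed vertex with these $t$ labels. It ends at a placement $\mathbf z_J$.

Suppose that $\mathbf z_J=\mathbf z_{J'}$ with $J\ne J'$, and pick $n\in J\setminus J'$. The two walks form a closed walk of length $2t$ in which exactly one label contains $n$. Start this closed walk at the placement on that edge, and traverse that edge first. Since $(t-1)\delta<1$, the result is a forbidden walk. Hence the $\mathbf z_J$ are distinct. There are at most $L^K$ placements, so
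$$L^K\ge\binom N{Kt}\ge\left(\frac N{Kt}\right)^{Kt}.\qedhere$$
\end{proof}

Finally, a key only slightly longer than that of \cite{NR} already enlarges its interval by a factor $N^{1-o(1)}$.

\begin{thm}\label{thmD}
There is an absolute constant $c$ such that
$$\log N\le\log L^*(M)\le\log N+c\sqrt{\log N}\qquad\text{whenever }0<KM\le2^{-c\sqrt{\log N}}.$$
\end{thm}

\begin{proof}
The lower bound is in Theorem \ref{thmA}. Put $r=\lceil\sqrt{\log N}\rceil+2$, $b=\lceil(rN)^{1/(r-2)}\rceil$ and $\Omega=\{0,\dots,b-1\}^r\subseteq\mathbb Z^r$. Inner products of points of $\Omega$ take at most $rb^2$ values, and $|\Omega|/(rb^2)\ge N$. So there are distinct $v_1,\dots,v_N\in\Omega$ of equal Euclidean norm. For the same reason, for each $n$ there is a set $A_n\subseteq\Omega$ of $N$ points on which $\langle v_n,\cdot\rangle$ is constant.

Take $G=\Lambda=\mathbb Z_{2b}^r$, and let each $\chi_n$ be the identity. Suppose that $v_n+x=v_m+y$ in $G$, with $x,y\in A_n$. All coordinates of both sums are below $2b$, so the equality holds in $\mathbb Z^r$. Taking inner products with $v_n$ gives $\langle v_n,v_n\rangle=\langle v_n,v_m\rangle$. As the norms are equal, $v_m=v_n$. Thus \eqref{disj} holds with $a=N$.

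We have $r\le4\sqrt{\log N}$, $b\le6\cdot2^{\sqrt{\log N}}$ and $b^{r-2}\le2^{r-2}rN$. Therefore
$$|G|=2^rb^2b^{r-2}\le N2^{c\sqrt{\log N}}$$
for an absolute constant $c$. Lemma \ref{scheme} applies to every $M\le N/(K|G|)$, which covers the stated range.
\end{proof}

\begin{rem}
The last two constructions adapt known ideas about Ruzsa--Szemer\'edi graphs. Join $g$ to $g+v_1,\dots,g+v_N$ in a bipartite graph on two copies of $G$. By \eqref{disj}, the edges $(g,g+v_n)$ with $\chi_n(g)\in A_n$ form an induced matching. The use of nearly orthogonal directions in Theorem \ref{thmC} follows \cite{FLN} and \cite{GKK}, and the factor $\log\log N$ is inherited from there. The use of a sphere in Theorem \ref{thmD} follows \cite{Beh} and \cite{RS}. The contrast between Theorems \ref{thmB} and \ref{thmC} parallels the threshold for induced matchings that cover half of the vertices \cite{FHS}. That result does not give our converse, which must handle arbitrary codes. Lemma \ref{tri}(a) and Lemma \ref{walk} are modeled on two arguments from index coding, the acyclic subgraph bound \cite{BBJK} and the alignment chain bound \cite{BKL}, \cite{MCJ}.
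\end{rem}

\subsection{Performance Comparison}

We compare our results with earlier ones in terms of rate and key size.
\begin{itemize}
\item The scheme of \cite{NR} has the smallest possible keys for its rate, and no scheme with keys of that size attains the rate on a longer interval. Lemma \ref{scheme} extends the interval to $[0,\frac1{K+1}]$ under the same condition \eqref{priv}, for all $N,K\ge2$ and also against colluding users.
\item The corner point itself is due to \cite{LLKL}, under the weaker privacy condition. Our scheme at that point can be viewed as their MDS coded placement with the random permutations replaced by binary keys of the kind used in \cite{YT}. That the line ends at $\frac1{K+1}$ also follows from \cite[Theorem 3]{LLKL} when $N\le K$, and from the converse in \cite{YT} for colluding users when $N\ge K$. What is new here is the key size along the line.
\item The privacy key scheme of \cite{YT} also uses $N-1$ key bits per user. By memory sharing, it has rate $N(1-M)+M\min\{N-1,K\}$ for $M\le1$. For $M\le\frac1{K+1}$, we remove the second term with keys that are no longer. Theorem \ref{thmB} answers the question in \cite[Remark 3]{YT} at the corner point, since our scheme uses no randomness other than its keys.
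\item Gholami \textit{et al.} \cite{GWSJC} build demand private schemes from two-server private information retrieval, with a query in the role of the key. For that problem, Tian, Sun and Chen \cite{TSC} showed that capacity-achieving decomposable codes need a total upload of $2(N-1)$ bits. This is the closest analogue of Theorem \ref{thmB} that we know. It concerns one user, a different operating point and a restricted class of codes.
\item Ruzsa--Szemer\'edi graphs were used in coded caching in \cite{STD}, to reduce the subpacketization of non-private schemes. Here they reduce the key. The subpacketization of our schemes is $K+1$ at the corner point. It is at most $Kr$ in Theorem \ref{thmC}, before memory sharing.
\end{itemize}

\section{Examples}\label{examples}

\subsection{Example 1 ($N=3$, $K=2$)}
For three files, Theorem \ref{thmA} determines the key size completely, for every $K\ge2$:
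$$L^*(M)=\begin{cases}3,&0<M\le\frac1{2K+1},\\[2pt] 4,&\frac1{2K+1}<M\le\frac1{K+1},\\[2pt] \infty,&\frac1{K+1}<M\le1.\end{cases}$$
We describe the scheme with four key values for $K=2$. It achieves $(M,R)=(\frac13,2)$.
\begin{itemize}
\item Placement Phase: Call the files $A,B,C$. Split $A$ into $A_1,A_2,A_3$ and put $A_4=A_1\oplus A_2\oplus A_3$. Do the same for $B$ and $C$. The four possible caches of user 1 are the rows of the table below. For user 2, replace the subscripts $1,2$ by $3,4$.
\item Delivery Phase: The files $A,B,C$ have the shifts $10,01,00$, respectively. The columns show the three subfiles sent for each value of $Q_1$. Three more are sent for $Q_2$, with the subscripts replaced as above.
\end{itemize}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & & $Q_1=00$ & $Q_1=10$ & $Q_1=01$ & $Q_1=11$\\
$S_1$ & Cached sum & $A_1,B_1,C_2$ & $A_2,B_1,C_1$ & $A_1,B_2,C_1$ & $A_2,B_2,C_2$\\ \hline
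$00$ & $A_1\oplus B_1\oplus C_1$ & $C$ & $A$ & $B$ & --\\ \hline
$10$ & $A_2\oplus B_1\oplus C_2$ & $A$ & $C$ & -- & $B$\\ \hline
$01$ & $A_1\oplus B_2\oplus C_2$ & $B$ & -- & $C$ & $A$\\ \hline
$11$ & $A_2\oplus B_2\oplus C_1$ & -- & $B$ & $A$ & $C$\\ \hline
\end{tabular}
\end{center}
Each entry is the demand of user 1, and a dash marks a combination that never occurs. Every column contains each file once, so $Q_1$ reveals nothing about $d_1$.

For instance, let $S_1=10$, $S_2=00$ and $\mathbf d=[A,B]$. Then $Q_1=00$ and $Q_2=01$, and the server sends $A_1,B_1,C_2,A_3,B_4,C_3$. User 1 obtains $A_2$ from its cache, and user 2 obtains $B_3$. Each now has three coded subfiles of its file and decodes it.

\subsection{Example 2 ($N=7$, $K=2$)}
Suppose that $N=2^j-1$. In Lemma \ref{scheme}, take $G=\Lambda=\mathbb Z_2^j$, let $v_1,\dots,v_N$ be the nonzero elements, let $\chi_n$ be the identity, and put $A_n=\{0,v_n\}$. For $m\ne n$, the sets $\{v_n,0\}$ and $\{v_m,v_m+v_n\}$ are disjoint. Together with Theorem \ref{thmA}, this gives
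$$L^*(M)=N+1\qquad\text{for }\ \frac1{K(N-1)+1}<M\le\frac2{K(N-1)+2}.$$
So a single additional key value nearly doubles the interval of \cite{NR}. For $N=7$ and $K=2$, we get $L^*(M)=7$ on $(0,\frac1{13}]$ and $L^*(M)=8$ on $(\frac1{13},\frac17]$. Theorem \ref{thmB} gives $L^*(M)=64$ on $(\frac{11}{34},\frac13]$.

\section{Future Work}

We found the exact key size near both ends of the segment on which the rate $N(1-M)$ is attainable. At every fixed interior point, for fixed $K$, we found the key length within a factor $O(\log\log N)$. Two gaps remain in Theorem \ref{thmC}. One is this factor. The other is the dependence on small $\delta$, which is about $1/\delta$ in the lower bound and $K^2/\delta^2$ in the upper bound. Our converse uses the conditioning on the library in \eqref{priv}, so it does not cover the weaker condition of Theorem \ref{thmLu}. It would also be interesting to find the key size needed for the optimal rate when $M>\frac1{K+1}$.

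\end{document}
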